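# Constrained Nonconvex Stochastic Optimization with the Fewest Projections and Constraint Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Kalan, Neugut and Mahdavi (2026) find an exactly feasible point near an $\epsilon$-KKT point of a weakly convex stochastic problem with a smooth nonconvex constraint. They use $\widetilde O(\epsilon^{-4})$ stochastic subgradients, as many constraint evaluations, and one projection, under a global slope condition. Under the same assumptions we need $O(\epsilon^{-4})$ subgradients, $O(\epsilon^{-2})$ constraint evaluations, and no projection. With one projection, the slope condition can be dropped. The failure probability and the distance to the KKT point can be made exponentially small without changing these rates. The number of constraint evaluations is optimal for randomized algorithms, even if each evaluation may be exchanged for a projection and objective queries are free. For convex constraints, the dependence on the smoothness constant is optimal too. Nonsmooth weakly convex constraints, which may have no Slater point, cost one more projection. We prove that none of these projection counts can be lowered.

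## 1 Introduction

We study the problem

$$\min_x f(x)\qquad\text{subject to}\qquad x\in\mathcal C:=\{x:g(x)\le0\},\tag{1}$$

where $f$ is weakly convex and is accessed through stochastic subgradients. An algorithm for (1) spends three resources: samples of $f$, exact evaluations of $g$, and projections onto $\mathcal C$. Their prices differ greatly. If $f$ and $g$ are empirical risks, a sample reads one observation, an evaluation reads a whole data set, and a projection solves a global optimization problem.

Deng et al. [1] showed that one terminal projection is compatible with $\widetilde O(\epsilon^{-4})$ samples. Their method evaluates $g$ once per sample. For nonconvex $g$, it also needs the slope of $g$ to be bounded below at every infeasible point of a bounding ball. This excludes sets as simple as a spherical shell. They show that their argument needs the condition, but leave open whether other methods do. We ask:

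*How many projections and constraint evaluations does the $\epsilon^{-4}$ sample rate require?*

**Our results.** We give one method that assumes regularity of $g$ only at the boundary of $\mathcal C$. It uses $O(\epsilon^{-4})$ samples and always returns a feasible point. Call the start *accessible* if it is feasible or if the global slope condition holds.

| Result | Constraint $g$ | Evaluations of $g$ | Projections, accessible start | Projections otherwise |
|---|---|---|---|---|
| [1, Theorem 3] | smooth | $\widetilde O(\epsilon^{-4})$ | 1, slope condition required | not covered |
| Theorem 1 | smooth | $O(\epsilon^{-2})$ | **0** | **1** |
| [1, Theorems 1, 2] | convex, $C^1$ | $\widetilde O(\epsilon^{-4})$ | 1 | not covered |
| Theorem 2 | weakly convex | $O(\epsilon^{-4})$ | **1** | **2** |

- *Smooth constraints.* Theorem 1 improves [1, Theorem 3] in all three resources. It also shrinks the distance to the KKT point from $O(\epsilon)$ to $\exp(-\epsilon^{-1/2})$.
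- *Nonsmooth constraints.* Theorem 2 allows maxima of constraints and equality constraints. For convex $g$, the leading term of its sample bound does not depend on $g$.
- *Lower bounds.* Theorem 3 shows that $\Omega(\sqrt L\,\epsilon^{-2})$ evaluations or projections are needed for an $L$-smooth convex constraint, which matches Theorem 1. Theorem 4 shows that the bold entries are optimal. It also shows that, without the slope condition, any method that projects only at the end needs a number of queries exponential in the dimension.

## 2 Related Work

**Few projections.** One-projection methods originate in convex optimization [2, 3]. Thekumparampil et al. [4] separate the projection count from the subgradient count for convex objectives. The nonconvex extension [1] is our starting point, and we keep its penalized proximal outer loop, which follows Davis and Grimmer [5]. Buzaglo and Kornowski [6] treat general Lipschitz objectives over convex sets, with projections or linear minimizations at every iteration.

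**Functional constraints.** Moving-balls methods [7] replace a smooth constraint by an inner approximation. With such approximations, Davis, Drusvyatskiy and Shi [8] already avoid projections for weakly convex objectives, given a feasible start and smooth regular constraints. They rebuild the approximation in each of $O(\epsilon^{-4})$ iterations. Boob, Deng and Lan [9] reduce the number of iterations by minibatching, which requires the stochastic part of the objective to be smooth. For nonsmooth weakly convex constraints, the KKT guarantees in [10, 11] use a uniform Slater-type condition. Theorem 1 attains $O(\epsilon^{-2})$ evaluations for a nonsmooth objective, and Theorem 2 needs no Slater margin.

**Techniques we borrow.** The inner solver combines Lan's gradient sliding [12] with accelerated prox-linear steps [13]. Its concentration argument follows [1, Lemma 1]. We also use Clarke's exact penalization [14], two-phase selection [15, 5], recursive regularization [16, 17], and the Moreau-envelope analysis of [18].

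**Lower bounds.** The exponent four is optimal for unconstrained weakly convex optimization; see Li and Pan [19]. Theorem 3 uses a chain with a separable nonconvex potential, as in [20, 21], and divides its links between two oracles, as in [22, 23]. The added difficulty is that the objective must stay $O(1)$-Lipschitz while the chain becomes stiffer. A related boundedness issue is resolved by a different construction in the minimax lower bound of [24]. Theorem 4 uses nested localization in the style of [25].

## 3 Main Results

**Notations.** Norms are Euclidean, $\mathcal B$ is the closed unit ball, and $N_{\mathcal B}$ is its normal cone. We write $\mathcal P_D$ for a nearest-point map onto $D$, $d_{\mathcal C}$ for the distance to $\mathcal C$, and $[s]_+=\max\{s,0\}$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial h$ is obtained from the convex one by the same shift.

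**Assumption 1 (Standing assumptions).** The functions $f,g$ are defined on an open convex set $U\supset\mathcal B$. The set $\mathcal C=\{x\in U:g(x)\le0\}$ is nonempty and contained in $\mathcal B$. A point $x_{\rm in}\in\mathcal B$ is given.

- The objective is $\ell$-weakly convex and $G$-Lipschitz, with $\ell,G>0$. A *sample* at $x\in\mathcal B$ has norm at most $G$ and conditional mean in $\partial f(x)$.
- The constraint is $\rho$-weakly convex, with $\rho\ge0$, and its subgradients on $\mathcal B$ have norm at most $G_g$. An *evaluation* at $x\in\mathcal B$ returns $g(x)$ and some $g'(x)\in\partial g(x)$.
- For some $0<\sigma\le G_g$ and every boundary point $p$ of $\mathcal C$,
$$\liminf_{x\to p,\ x\notin\mathcal C}\ \frac{g(x)}{d_{\mathcal C}(x)}\ge\sigma.\tag{2}$$

The boundary condition of [1], that $g$ is $C^1$ with $\|\nabla g\|\ge\sigma$ on $\{g=0\}$, implies (2). Indeed, if $q$ is a nearest point to $x\notin\mathcal C$, then $g(q)=0$ and $x-q$ is a positive multiple of $\nabla g(q)$. Hence $g(x)\ge\sigma d_{\mathcal C}(x)-\frac\rho2d_{\mathcal C}(x)^2$. Condition (2) also admits sets without interior. For example, $g(X)=\|X^\top X-\sigma^2I\|_F$ defines a scaled Stiefel manifold and satisfies (2).

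The next two assumptions are optional. Each saves one projection.

**Assumption 2 (Smooth constraint).** The gradient $\nabla g$ exists and is $L$-Lipschitz on $U$, with $L>0$.

**Assumption 3 (Accessible start).** Either $x_{\rm in}\in\mathcal C$, or there is a known $\sigma_{\rm out}>0$ with
$$\operatorname{dist}(0,\partial g(x)+N_{\mathcal B}(x))\ge\sigma_{\rm out}\qquad(x\in\mathcal B\setminus\mathcal C).\tag{3}$$

**Convergence measure.** A point $y\in\mathcal C$ is *$\epsilon$-KKT* if there are $v\in\partial f(y)$, $s\in\partial g(y)$ and $\mu\ge0$ with $\|v+\mu s\|\le\epsilon$ and $\mu g(y)=0$. An *$(\epsilon,r)$-solution* is a point of $\mathcal C$ within distance $r$ of an $\epsilon$-KKT point. Theorem 3 of [1] returns an $(\epsilon,O(\epsilon))$-solution with probability at least $2/3$.

### 3.1 The Sliding Exact-Penalty Method

Set
$$\lambda=6G/\sigma,\qquad\beta=\ell+\lambda\rho,\qquad\kappa=G_g/\sigma,\qquad\Psi=f+\lambda[g]_+.$$
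For $m\ge\beta$ and $c\in\mathcal B$, define
$$H_{m,c}(z)=\Psi(z)+m\|z-c\|^2,\qquad X_{m,c}=\{z\in\mathcal B:\|z-c\|\le2G/m\}.$$
Since $\Psi$ is $\beta$-weakly convex, $H_{m,c}$ is $m$-strongly convex. Let $Q_m(c)$ be its minimizer over $X_{m,c}$.

The routine $\operatorname{Solve}(m,c,x,\theta)$ of Appendix A approximates $Q_m(c)$ from a start $x\in X_{m,c}$, at noise level $\theta$. Each of its steps consists of vector operations and an explicit convex problem in at most three variables.

**Algorithm 1.** The parameters $T,S,J,\theta,\theta'$ are given in Appendix B.3, and $r_0$ in the theorems.

1. *Entry.* If $x_{\rm in}\in\mathcal C$, set $x_0=x_{\rm in}$. Otherwise, if (3) is assumed, obtain $x_0$ by subgradient steps on $g$ (Appendix B.2). In the remaining case set $x_0=\mathcal P_{\mathcal C}(x_{\rm in})$.
2. *Descent.* For $t=0,\dots,T-1$, set $x_{t+1}=\operatorname{Solve}(\beta,x_t,x_t,\theta)$.
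3. *Selection.* Draw $S$ independent uniform indices from $\{0,\dots,T-1\}$. For each drawn $t$, compute $x'=\operatorname{Solve}(\beta,x_t,x_t,\theta')$. Let $(c_0,z_0)$ be the pair $(x_t,x')$ with the smallest $\|x_t-x'\|$.
4. *Refinement.* For $j=0,\dots,J-1$, set $c_{j+1}=(c_j+z_j)/2$ and $z_{j+1}=\operatorname{Solve}(2^{j+1}\beta,c_{j+1},z_j,\theta')$.
5. *Exit.* Under Assumption 2, return the first feasible point in the list
$$z_J,\qquad\mathcal P_{\mathcal B}\big(z_J-\tfrac{4r_0}{\sigma}\nabla g(z_J)\big),\qquad x_0.$$
Without Assumption 2, return $\mathcal P_{\mathcal C}(z_J)$.

If $x_{\rm in}$ is feasible, let $\Delta$ be any known bound on $f(x_{\rm in})-\min_{\mathcal B}f$. Otherwise let $\Delta=3G$. For $0<\epsilon\le G$, $r>0$ and $0<\delta<1$, put
$$\iota=\log\Big[\frac1\delta\Big(2+\frac{\beta\Delta}{\epsilon^2}\Big)\Big(2+\frac{\epsilon}{\beta r_0}\Big)\Big],\qquad
N_f=\frac{\beta\Delta G^2}{\epsilon^4}+\frac{(\beta\Delta+G^2)\,\iota^4}{\epsilon^2}.$$
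The entry step uses no samples and at most $N_0$ evaluations, where $N_0$ is independent of $\epsilon$, $r$, $\delta$ and the dimension. In Theorems 1 and 2, $O(\cdot)$ hides only absolute constants.

### 3.2 Nonconvex Objective with a Smooth Constraint

**Theorem 1 (Smooth nonconvex constraints).** *Let Assumptions 1 and 2 hold, and set $r_0=\min\{r/(5\kappa),\sigma/(5L)\}$. The output of Algorithm 1 is always feasible, and it is an $(\epsilon,r)$-solution with probability at least $1-\delta$. With*
$$N_g=\sqrt{1+\lambda L/\beta}\,\Big(\frac{\beta\Delta}{\epsilon^2}+\iota\Big),$$
*the algorithm uses $O(N_f+N_g)$ samples, $N_0+O(N_g)$ evaluations, and at most one projection onto $\mathcal C$. Under Assumption 3 it uses no projection onto $\mathcal C$.*

**Remark 1.** For fixed problem parameters, these counts are $O(\epsilon^{-4})$ and $O(\epsilon^{-2})$ whenever $r,\delta\ge\exp(-\epsilon^{-1/2})$. The hypotheses of [1, Theorem 3] imply Assumptions 1–3. In that setting, the nonconvex projection oracle is therefore unnecessary.

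### 3.3 Nonconvex Objective with a Nonsmooth Constraint

**Theorem 2 (Weakly convex constraints).** *Let Assumption 1 hold, and set $r_0=r/2$. The output of Algorithm 1 is always feasible, and it is an $(\epsilon,r)$-solution with probability at least $1-\delta$. The algorithm uses $O(N_f)$ samples, $N_0+O(\kappa^2N_f)$ evaluations, and at most two projections onto $\mathcal C$. Under Assumption 3 it uses only the terminal projection.*

**Remark 2.** For convex $g$ we have $\beta=\ell$. The leading sample term is then $\ell\Delta G^2\epsilon^{-4}$, as for projected SGD [18]. The schedule in [1] has $\kappa^2(G+\ell)^2$, times a logarithm, in place of $G^2$.

The stationarity measures of [1, Theorems 1, 2] are also controlled. At an $\epsilon$-KKT point, their gradient mapping is at most $\epsilon$ by nonexpansiveness, and their Moreau residual is at most $2\epsilon$ by strong convexity. The two measures are $3\ell$- and $6\ell$-Lipschitz [1, Appendix B]. At an $(\epsilon,\epsilon/\ell)$-solution they are thus at most $4\epsilon$ and $8\epsilon$.

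### 3.4 Lower Bounds

Here algorithms may be randomized. They receive exact values and subgradients of both $f$ and $g$ on $\mathcal B$, and may project any point of the ambient space.

**Theorem 3 (Constraint evaluations).** *Let $L\ge1$, $0<\epsilon\le10^{-6}/\sqrt L$ and $M\ge1$. Consider an algorithm that makes at most $M$ objective queries, and fewer than $10^{-12}\sqrt L\,\epsilon^{-2}$ evaluations and projections in total. There is an instance of dimension $\operatorname{poly}(1/\epsilon)\log(2M)$ on which it finds an $(\epsilon,\frac1{100})$-solution with probability at most $1/10$. In this instance $\ell=1$, $G=4$, $\sigma=\sigma_{\rm out}=1/32$, the start is feasible, and $g$ is convex with a $3L$-Lipschitz gradient.*

On these instances Theorem 1 uses $O(\sqrt L\,\epsilon^{-2})$ evaluations for constant $\delta$. The two bounds match up to an absolute constant throughout the stated range of $L$.

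**Theorem 4 (Projections).** *Let $M\ge1$, and consider algorithms that make at most $M$ queries to $f$ and $g$. For each such algorithm of a type listed below, there is an instance of the stated kind on which it finds a $(\frac1{100},\frac1{100})$-solution with probability less than $1/3$. All parameters of the instances are absolute constants, and the dimension is $O(\log(2M))$.*

- *(a) The algorithm makes no projection, or one projection after its last query. The instance satisfies Assumptions 1 and 2.*
- *(b) The algorithm makes no projection. The instance satisfies Assumption 1 with a feasible start, a linear $f$, and a convex $C^1$ function $g$.*
- *(c) The algorithm makes at most one projection, at any time. The instance satisfies Assumption 1.*

**Remark 3.** The instances in (a) meet every hypothesis of [1, Theorem 3] except (3). Thus a terminal projection cannot replace (3), while an initial one can. The instances in (b) meet the hypotheses of [1, Theorems 1, 2], so the projection there cannot be removed.

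## 4 Proof Overview

**The penalty is exact near the feasible set.** If $d_{\mathcal C}(c)\le G/m$, the constrained proximal point lies within $2G/m$ of $c$. The proximal term has gradient at most $4G$ there, whatever the value of $m$. So one penalty coefficient is exact for every $m\ge\beta$. This avoids the coupling between penalty and curvature discussed in [1, Appendix C]. Each inner solve lands close to a feasible point, and the next subproblem is exact again.

**The two oracles run at different speeds.** Outer descent requires only a constant-factor contraction, plus noise of order $\epsilon$. Sliding achieves this with $O(\epsilon^{-2})$ samples, while the number of evaluations of a smooth $g$ does not depend on $\epsilon$. Doubling $m$ then makes the distance to a feasible KKT witness decay geometrically. For smooth $g$, one gradient step finally restores feasibility.

**Every access to the constraint makes bounded progress.** We put the odd links of a chain in $f$ and the even links in $g$. An evaluation or projection then lets the algorithm discover at most two more directions. The odd links are capped to keep $f$ Lipschitz. A maximal inequality shows that the cap is inactive at every approximate KKT point, and an energy identity shows that such a point has traversed the whole chain.

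## 5 Conclusion

Under boundary regularity, at most two projections are needed: one to reach the feasible set and one to land in it exactly. An accessible start removes the first, and smoothness of $g$ removes the second. Smoothness also lowers the number of constraint evaluations to the optimal order $\epsilon^{-2}$. We have not proved that the evaluation count of Theorem 2 is optimal, and our benchmark for the sample count is the unconstrained lower bound. The numerical constants have not been optimized.

## Appendix A. A Sliding Inner Solver

Fix $m\ge\beta$ and $c\in\mathcal B$, and write $H=H_{m,c}$, $X=X_{m,c}$, $y=Q_m(c)$. Expectations are conditional on the history before the call. Split $H=\psi_1+\psi_2$, where
$$\psi_1=f+\tfrac{m+\ell}2\|\cdot-c\|^2,\qquad\psi_2=\lambda[g]_++\tfrac{m-\ell}2\|\cdot-c\|^2.$$
Then $\psi_1$ is $m$-strongly convex and $\psi_2$ is convex. A sample gives a stochastic subgradient of $\psi_1$. An evaluation gives a subgradient of $\psi_2$, where the hinge contributes zero if $g\le0$. On $X$, these vectors and the Lipschitz constants are bounded by $M_1=5G$ and $M_2=8\kappa G$, respectively.

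Let $\tilde v$ be such a vector for $\psi_i$ at $u\in X$, with conditional mean $v$. The subgradient inequality at $u$ and Lipschitz continuity give, for all $u'\in X$,
$$\psi_i(u')-\psi_i(y)\le\langle\tilde v,u'-y\rangle+2M_i\|u'-u\|+Y.\tag{4}$$
Here $Y=0$ for $i=2$, and $Y=\langle v-\tilde v,u-y\rangle-\frac m2\|u-y\|^2$ for $i=1$. The inner product in $Y$ is conditionally centered and ranges over an interval of length at most $2G\|u-y\|$. Hoeffding's lemma therefore gives
$$\mathbb E[\exp(tY)\mid\text{past}]\le1\qquad(0\le t\le m/G^2).\tag{5}$$

For a continuous convex $\varphi$, a point $z\in X$, a step $h>0$ and an integer $n\ge1$, define $\operatorname{Slide}(\psi_i,\varphi,z,h,n)$ as follows. Set $u_0=z$. For $s=1,\dots,n$, query $\tilde v_s$ for $\psi_i$ at $u_{s-1}$, and set
$$u_s=\arg\min_{u\in X}\Big\{h\langle\tilde v_s,u\rangle+h\varphi(u)+\tfrac12\|u-z\|^2+\tfrac n2\|u-u_{s-1}\|^2\Big\}.$$
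Put $q=1+1/n$ and $\omega_s=q^{s-1}/(n(q^n-1))$. Return $z^+=u_n$ and $\bar u=\sum_s\omega_su_s$. The weights sum to one. Since $q^n\ge2$, we have $\omega_s\le2/n$ and $b_n:=q^n/(2(q^n-1))\le1$.

Below, $\varphi$ is affine plus at most one hinge of an affine function. By symmetry, $u_s$ then lies in the span of three known vectors.

**Lemma 1 (Sliding step).** *With $Y_s$ the term in (4) for the $s$th query,*
$$h\big[(\psi_i+\varphi)(\bar u)-(\psi_i+\varphi)(y)\big]+\tfrac12\|\bar u-z\|^2
\le b_n\big(\|z-y\|^2-\|z^+-y\|^2\big)+\frac{2h^2M_i^2}n+h\sum_s\omega_sY_s.$$

*Proof.* Put $D_s=\|u_s-y\|^2$. The function minimized by $u_s$ is $(n+1)$-strongly convex. Compare its values at $u_s$ and $y$, apply (4), and use $2hM_it-\frac n2t^2\le2h^2M_i^2/n$. This gives
$$h\big[(\psi_i+\varphi)(u_s)-(\psi_i+\varphi)(y)\big]+\tfrac12\|u_s-z\|^2\le\tfrac12D_0+\tfrac n2(D_{s-1}-qD_s)+\frac{2h^2M_i^2}n+hY_s.$$
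Average with weights $\omega_s$. The distance terms on the right telescope to $b_n(D_0-D_n)$. Jensen's inequality on the left finishes the proof. ∎

**Lemma 2 (Inner guarantee).** *For $x\in X$ and $0<\theta\le G$, there is a routine $\operatorname{Solve}(m,c,x,\theta)$ whose output $x^+\in X$ satisfies*
$$H(x^+)-H(y)\le\frac m{32}\|x-y\|^2+\frac{\theta^2}{2m}(1+Z),\qquad\mathbb E\exp(Z)\le1,\tag{6}$$
*for some random variable $Z$. Consequently,*
$$m\|x^+-y\|\le\frac m4\|x-y\|+\theta\sqrt{1+[Z]_+}.\tag{7}$$
*It uses $O(G^2/\theta^2)$ samples and $O(\kappa^2G^2/\theta^2)$ evaluations. Under Assumption 2 it instead uses $k\le13\sqrt{1+\lambda L/\beta}$ evaluations and $O(k+G^2/\theta^2)$ samples.*

*Proof.* Strong convexity turns (6) into (7). Let $K=\lceil2\cdot10^4G^2/\theta^2\rceil$ and $z_0=x$. The iterates $z_j$ are local to this proof.

*General $g$.* Set $h=32/(mK)$ and $n=\lceil\kappa^2\rceil$. For $j=1,\dots,K$, query $\tilde v_j$ for $\psi_1$ at $z_{j-1}$, and set
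$$(z_j,\bar u_j)=\operatorname{Slide}(\psi_2,\langle\tilde v_j,\cdot\rangle,z_{j-1},h,n).$$
Apply Lemma 1, then (4) for $\psi_1$ with $u'=\bar u_j$, then $10Ght-t^2/2\le50G^2h^2$. We obtain
$$H(\bar u_j)-H(y)\le\frac{b_n}h\big(\|z_{j-1}-y\|^2-\|z_j-y\|^2\big)+178hG^2+Y_j.$$
Return the average of the $\bar u_j$. Since $178hG^2\le\theta^2/(2m)$, the first inequality in (6) holds with $Z=\frac{2m}{\theta^2K}\sum_jY_j$. The coefficients are at most $m/G^2$, so iterating (5) gives $\mathbb E\exp(Z)\le1$.

*Smooth $g$.* Set $\Lambda=m+\lambda L$. One evaluation at $w$ determines the convex function
$$\varphi_w(u)=\lambda[g(w)+\langle\nabla g(w),u-w\rangle]_++\tfrac{m-\ell}2\big(\|u-c\|^2-\|u-w\|^2\big).$$
Weak convexity, smoothness and $m-\ell\ge\lambda\rho$ give
$$\varphi_w(u)\le\psi_2(u)\le\varphi_w(u)+\tfrac\Lambda2\|u-w\|^2.\tag{8}$$
Take $k=\lceil12\sqrt{\Lambda/m}\rceil$, $n=\lceil K/k\rceil$, $A_j=j(j+1)/2$ and $\bar z_0=x$. For $j=1,\dots,k$, set
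$$w_j=\frac{A_{j-1}\bar z_{j-1}+jz_{j-1}}{A_j},\quad
(z_j,\bar u_j)=\operatorname{Slide}\Big(\psi_1,\varphi_{w_j},z_{j-1},\frac j{2\Lambda},n\Big),\quad
\bar z_j=\frac{A_{j-1}\bar z_{j-1}+j\bar u_j}{A_j}.$$
Return $\bar z_k$. By (8), convexity and $j^2\le2A_j$,
$$A_jH(\bar z_j)\le A_{j-1}H(\bar z_{j-1})+j(\psi_1+\varphi_{w_j})(\bar u_j)+\Lambda\|\bar u_j-z_{j-1}\|^2.$$
Bound the last two terms by Lemma 1 multiplied by $2\Lambda$, and use $(\psi_1+\varphi_{w_j})(y)\le H(y)$. Summing over $j$, with $\sum_jj^2\le kA_k$, yields
$$H(\bar z_k)-H(y)\le\frac{4\Lambda}{k^2}\|x-y\|^2+\frac{25kG^2}{\Lambda n}+\sum_{j,s}\frac{j\omega_s}{A_k}Y_{j,s}.$$
The first coefficient is at most $m/36$. Since $k^2\le169\Lambda/m$, the second term is at most $4225G^2/(mK)\le\theta^2/(2m)$. Let $Z$ be $2m/\theta^2$ times the last sum. Its coefficients are at most $8m/(\theta^2K)\le m/G^2$, so (5) applies again. ∎

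## Appendix B. Proofs of the Upper Bounds

### B.1 Local Exact Penalization

**Lemma 3 (Feasible proximal points).** *Let $m\ge\beta$, $c\in\mathcal B$ and $d_{\mathcal C}(c)\le G/m$. Then $y=Q_m(c)$ is feasible, minimizes $H_{m,c}$ over $U$, and is a $2m\|y-c\|$-KKT point.*

*Proof.* Let $y$ minimize $F=f+m\|\cdot-c\|^2$ over the compact set $\mathcal C$. Put $D=\|y-c\|$ and $D_0=d_{\mathcal C}(c)$. Comparison with $\mathcal P_{\mathcal C}(c)$ gives $m(D^2-D_0^2)\le G(D+D_0)$. Hence $D\le D_0+G/m\le2G/m$, and $F$ is $5.5G$-Lipschitz near $y$.

Take $z\notin\mathcal C$ close to $y$. Its nearest point $q$ satisfies $\|q-y\|\le2\|z-y\|$, and (2) gives $\lambda g(z)\ge5.5G\,d_{\mathcal C}(z)$. Therefore
$$H_{m,c}(z)\ge F(q)\ge F(y)=H_{m,c}(y).$$
Feasible points $z$ also satisfy $H_{m,c}(z)\ge H_{m,c}(y)$. Thus $y$ is a local minimizer of the convex function $H_{m,c}$, and so a global one. As $y\in X_{m,c}$, it equals $Q_m(c)$.

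Optimality gives $2m(c-y)\in\partial f(y)+\lambda\,\partial[g]_+(y)$. The last subdifferential is $\{0\}$ if $g(y)<0$, and is $[0,1]\cdot\partial g(y)$ if $g(y)=0$. This is the KKT claim. ∎

### B.2 Entry and Exit without Projections

**Lemma 4 (One step restores feasibility).** *Under Assumption 2, let $z\in\mathcal B$ satisfy $0<d_{\mathcal C}(z)\le r_0\le\sigma/(5L)$, and put $\gamma=4r_0/\sigma$. Then $\hat x=\mathcal P_{\mathcal B}(z-\gamma\nabla g(z))$ is feasible, and $\|\hat x-z\|\le4\kappa r_0$.*

*Proof.* The distance bound follows from nonexpansiveness of $\mathcal P_{\mathcal B}$. Let $p=\mathcal P_{\mathcal C}(z)$ and $\nu=(z-p)/\|z-p\|$. Then $g(p)=0$, and (2) along the segment from $p$ to $z$ gives $\langle\nabla g(p),\nu\rangle\ge\sigma$.

For $0<s\le r_0$ we have $g(p-s\nu)\le-\sigma s+Ls^2/2<0$ as long as $p-s\nu\in U$. These points lie in the compact subset $\mathcal C$ of $U$, so the segment cannot leave $U$. Hence $q=p-r_0\nu$ lies in $\mathcal B$, and $\|q-z\|\le2r_0$.

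Since $\gamma\le1/L$, smoothness and the minimizing property of $\hat x$ give
$$g(\hat x)\le g(z)+\langle\nabla g(z),q-z\rangle+\frac{\|q-z\|^2}{2\gamma}\le g(q)+2Lr_0^2+\frac{\sigma r_0}2\le-\frac{\sigma r_0}2+\frac{5Lr_0^2}2\le0.\qquad∎$$

**Lemma 5 (Entry under the slope condition).** *Assume (3). Then $d_{\mathcal C}\le[g]_+/\sigma_{\rm out}$ on $\mathcal B$. For $\tau>0$ and $\mu=\rho+G_g^2/\tau$, a point of $\mathcal B$ with $g\le\tau$ can be found with at most $1+128\mu G_g^3/\sigma_{\rm out}^4$ evaluations.*

*Proof.* Fix $x\in\mathcal B$ and $0<s<\sigma_{\rm out}$. A minimizer of $[g]_++s\|\cdot-x\|$ over $\mathcal B$ must be feasible, since otherwise its optimality condition contradicts (3). Thus $s\,d_{\mathcal C}(x)\le[g(x)]_+$, which proves the first claim.

Put $a=\sigma_{\rm out}^2/(8\mu)$. While $g(x)>\tau$, replace $x$ by $x^+=\mathcal P_{\mathcal B}(x-a\,g'(x)/G_g^2)$. Let $z$ attain $E(x)=\min_{z\in\mathcal B}\{g(z)+\mu\|z-x\|^2\}$. Then
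$$\mu\|z-x\|^2\le g(x)-g(z)\le G_g\|z-x\|,$$
so $g(z)\ge g(x)-G_g^2/\mu>0$. By (3), $2\mu\|z-x\|\ge\sigma_{\rm out}$. Weak convexity now gives $\langle g'(x),x-z\rangle\ge\frac\mu2\|x-z\|^2\ge a$.

It follows that $\|x^+-z\|^2\le\|x-z\|^2-a^2/G_g^2$, and so $E(x^+)\le E(x)-\mu a^2/G_g^2$. The values of $E$ on $\mathcal B$ lie in an interval of length $2G_g$, which bounds the number of steps. ∎

When the entry step uses (3), it proceeds as follows. For smooth $g$, apply Lemma 5 with $\tau=\sigma_{\rm out}\sigma/(5L)$. If the result is infeasible, apply Lemma 4 with radius $\sigma/(5L)$. Thus $x_0$ is always feasible under Assumption 2. For general $g$, apply Lemma 5 with $\tau=\min\{G/\lambda,\sigma_{\rm out}G/\beta\}$. Every form of the entry step ensures
$$d_{\mathcal C}(x_0)\le G/\beta,\qquad\Psi(x_0)-\min_{\mathcal B}\Psi\le\Delta.\tag{9}$$

### B.3 Shared Schedule and Proofs of Theorems 1 and 2

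Put $\bar\epsilon=\epsilon/52$ and
$$T=\Big\lceil\frac{\beta\Delta}{\bar\epsilon^2}+\log\frac4\delta\Big\rceil,\qquad S=\Big\lceil\log_2\frac4\delta\Big\rceil,\qquad J=\max\Big\{1,\Big\lceil\log_2\frac{3\bar\epsilon}{\beta r_0}\Big\rceil\Big\},$$
$$\theta=\min\Big\{\bar\epsilon,\frac G{2\sqrt{1+\log(4T/\delta)}}\Big\},\qquad\theta'=\frac{\bar\epsilon}{J\sqrt{1+\log(4(S+J)/\delta)}}.$$
Let $Z_t$ be the variable in (6) for descent call $t$. By Markov's inequality and union bounds, each of the following fails with probability at most $\delta/4$:

- every $Z_t$ is at most $\log(4T/\delta)$;
- $\sum_tZ_t\le\log(4/\delta)$;
- the last term of (7) is at most $\bar\epsilon/J$ in all $S+J$ later calls.

We argue on their intersection.

*The centers stay near $\mathcal C$.* Write $y_t=Q_\beta(x_t)$ and $R_t=\beta\|x_t-y_t\|\le2G$. If $d_{\mathcal C}(x_t)\le G/\beta$, Lemma 3 gives $y_t\in\mathcal C$. Then (7) gives $\beta d_{\mathcal C}(x_{t+1})\le R_t/4+G/2\le G$. By (9) and induction, Lemma 3 applies at every $x_t$.

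*Descent.* Strong convexity gives $H_{\beta,x_t}(y_t)\le\Psi(x_t)-R_t^2/(2\beta)$. Combining this with (6),
$$\Psi(x_{t+1})\le\Psi(x_t)-\frac{15R_t^2}{32\beta}+\frac{\theta^2}{2\beta}(1+Z_t).$$
Summation yields
$$\frac1T\sum_tR_t^2\le\frac{32}{15}\Big(\frac{\beta\Delta}T+\theta^2\Big)\le\frac{64}{15}\bar\epsilon^2.$$
So at least half of the indices have $R_t\le3\bar\epsilon$.

*Selection.* Except with a further probability $\delta/4$, one of these indices is drawn. For each drawn index, (7) gives $\big|\beta\|x'-x_t\|-R_t\big|\le R_t/4+\bar\epsilon$. The selected index therefore has $\frac34R_t\le\frac{15}4\bar\epsilon+2\bar\epsilon$, and hence $R_t\le8\bar\epsilon$.

*Refinement.* Define
$$m_j=2^j\beta,\qquad q_j=Q_{m_j}(c_j),\qquad P_j=m_j\|c_j-q_j\|,\qquad E_j=m_j\|z_j-q_j\|.$$
The warm starts are admissible because $\|z_j-c_{j+1}\|=\frac12\|z_j-c_j\|\le2G/m_{j+1}$. We show by induction on $j\le J$ that Lemma 3 applies to $(m_j,c_j)$, and that
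$$E_j\le2^{1-j}\bar\epsilon+2\bar\epsilon/J,\qquad P_j\le8\bar\epsilon+3\sum_{i<j}E_i.\tag{10}$$
The case $j=0$ follows from selection and (7). Suppose the claims hold up to some $j<J$. Then $\sum_{i\le j}E_i\le6\bar\epsilon$. Since $q_j$ is feasible,
$$m_{j+1}d_{\mathcal C}(c_{j+1})\le P_j+E_j\le26\bar\epsilon\le G,$$
so Lemma 3 applies at stage $j+1$.

Up to a constant, $H_{m_{j+1},c_{j+1}}=H_{m_j,c_j}+m_j\|\cdot-z_j\|^2$. Both $q_j$ and $q_{j+1}$ are minimizers over $U$, so $\|q_{j+1}-z_j\|\le\|q_j-z_j\|$. Thus (7) gives $E_{j+1}\le E_j/2+\bar\epsilon/J$. Moreover,
$$P_{j+1}=m_j\|(c_j-q_j)+(q_j-z_j)+2(z_j-q_{j+1})\|\le P_j+3E_j.$$
This proves (10). Consequently $2P_J\le52\bar\epsilon=\epsilon$, so $q_J$ is $\epsilon$-KKT. Also $\|z_J-q_J\|\le3\bar\epsilon/m_J\le r_0$.

*Exit.* For general $g$, we have $\|\mathcal P_{\mathcal C}(z_J)-q_J\|\le2r_0=r$. For smooth $g$, either $z_J$ is feasible or Lemma 4 applies. The output is then within $(1+4\kappa)r_0\le r$ of $q_J$. Outside the success event, feasibility comes from the projection or from the fallback $x_0$.

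*Cost.* We have $T=O(\beta\Delta/\epsilon^2+\iota)$ and $S,J=O(\iota)$. Also $G^2/\theta^2=O(G^2/\epsilon^2+\iota)$ and $G^2/\theta'^2=O(\iota^3G^2/\epsilon^2)$. Summing the costs in Lemma 2 over the $T+S+J$ calls gives the stated bounds. Projections onto $\mathcal C$ occur only at entry, if Assumption 3 is absent, and at exit, if Assumption 2 is absent. ∎

## Appendix C. Proof of Theorem 3

### C.1 A Chain Inequality

For $a>0$, let $b(s)=\min\{|s|,a-s\}$. For $s\le a$, this is the distance from $s$ to $\{0,a\}$.

We use the one-sided maximal inequality of Hardy and Littlewood [26]. It states that if $e\in\mathbb R^N$ and $e_i^*=\max_{1\le n\le N+1-i}\frac1n\sum_{s=0}^{n-1}|e_{i+s}|$, then $\|e^*\|\le2\|e\|$.

**Lemma 6 (Link forces are controlled by the residual).** *Let $\tau\ge1$, $\xi_0=a$ and $w_{N+1}=0$. Suppose $0\le w_i\le\tau[\xi_{i-1}-\xi_i]_+$ for $1\le i\le N$, and put $e_i=w_{i+1}-w_i-b(\xi_i)$. Then*
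$$\|w\|\le33\sqrt\tau\,\|e\|,\qquad\sum_{i=1}^Nw_i[b(\xi_i)]_+\le4\|w\|\|e\|.$$

*Proof.* Put $p_i=[\xi_i-a]_+$, so that $b(\xi_i)=[b(\xi_i)]_+-p_i$. Summation by parts gives
$$\sum_ie_ip_i=\|p\|^2+\sum_iw_i(p_{i-1}-p_i).$$
Each term of the last sum is nonnegative, and it is at least $w_i^2/\tau$ when $\xi_i\ge a$. Hence $\|p\|\le\|e\|$ and $\sum_{i:\xi_i\ge a}w_i^2\le\tau\|e\|^2$.

Now let $\xi_i<a$ and $w_i>0$. Take the first $n\ge1$ with $w_{i+n}<w_i/2$. The points $\xi_i,\dots,\xi_{i+n-1}$ decrease, with gaps at least $v=w_i/(2\tau)$. Summing the definition of $e$ gives
$$ne_i^*\ge\frac{w_i}2+\sum_{s=0}^{n-1}b(\xi_{i+s}),$$
and all summands are nonnegative.

If $n\le8\sqrt\tau$, this yields $w_i\le16\sqrt\tau\,e_i^*$. Otherwise $n>8$, and at most $2(n/8+1)\le n/2$ of the points lie within $nv/16$ of $\{0,a\}$. The sum is then at least $n^2v/32$, so $e_i^*\ge nw_i/(64\tau)\ge w_i/(8\sqrt\tau)$. In both cases $w_i\le16\sqrt\tau\,e_i^*$. The maximal inequality gives $\|w\|^2\le(1+32^2)\tau\|e\|^2$, which proves the first claim.

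For the second, multiply $e_i$ by $w_i+w_{i+1}$ and sum. The squares telescope, leaving
$$w_1^2+\sum_i[b(\xi_i)]_+(w_i+w_{i+1})=\sum_i(p_i-e_i)(w_i+w_{i+1})\le4\|e\|\|w\|.\qquad∎$$

### C.2 The Instance and Its KKT Points

Set $a=4\cdot10^4\epsilon L^{-1/4}\le0.04$. Let $N$ be the largest multiple of four with $Na^2\le1/16$. Then $Na^2\ge1/32$ and $N/4\ge10^{-12}\sqrt L\,\epsilon^{-2}$. Put $\eta=\min\{\epsilon/\sqrt N,\ a/(16N)\}$.

The variable is $(x,t)\in\mathbb R^d\times\mathbb R$, and $U$ is the open ball of radius two. Given orthonormal $u_1,\dots,u_N\in\mathbb R^d$, define
$$\xi_0=a,\qquad\xi_i=\langle u_i,x\rangle,\qquad D_i=[\xi_{i-1}-\xi_i-\eta]_+\quad(1\le i\le N).$$
Let $D_{\rm odd}$ and $D_{\rm even}$ collect the *links* $D_i$ of each parity. Define
$$b_\eta(s)=\min\{[|s|-\eta]_+,a-s\},\qquad V(s)=-\int_0^sb_\eta,\qquad h(s)=\int_0^s\min\{Lv,1\}\,dv.$$
The instance is
$$f(x,t)=t+\sum_{i=1}^NV(\xi_i)+h(\|D_{\rm odd}\|),$$
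$$g(x,t)=\tfrac L2\|D_{\rm even}\|^2+\tfrac12\big[\|x\|-\tfrac12\big]_+^2+\tfrac12\big(t^2-\tfrac1{16}\big).$$

The function $b_\eta$ is $1$-Lipschitz, vanishes on $[-\eta,\eta]$, and is within $\eta$ of $b$. Both link terms are convex and $C^1$, and the odd one is $\sqrt2$-Lipschitz. Hence $f$ is $1$-weakly convex, with gradient norm at most $(1+(2+\sqrt2)^2)^{1/2}<4$ on $U$.

The function $g$ is convex with a $(2L+1)$-Lipschitz gradient. Feasible points have $\|x\|\le3/4$ and $|t|\le1/4$. We start at the origin, where $g=-1/32$. For $z\in\mathcal B$ with $g(z)\ge0$ and $n\in N_{\mathcal B}(z)$, convexity gives $\langle\nabla g(z)+n,z\rangle\ge1/32$. This proves (2) and (3) with constant $1/32$.

**Lemma 7.** *Every $\epsilon$-KKT point has $\xi_i>a/4$ for all $i$.*

*Proof.* Let $\mu$ be the multiplier. The $t$-component gives $|1+\mu t|\le1/2$, so $\mu\ge2$. The constraint is therefore active, $\|\nabla g\|\ge1/32$, and $\mu\le32\cdot4.5=144$.

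The radial term of $\mu g$ has gradient $\nu x$, where $\nu\ge0$ and $\nu=0$ unless $\|x\|>1/2$. Let $\bar x=a\sum_iu_i$, so that $\|\bar x\|\le1/4$ and $\|x-\bar x\|\le1$. Take the inner product of $\nabla_x(f+\mu g)$ with $x-\bar x$. The link terms contribute nonnegatively because they are convex and minimized at $\bar x$. So does the potential, because $b_\eta(s)(a-s)\ge0$. Thus $\nu\|x\|(\|x\|-1/4)\le\epsilon$, which gives $\nu\|x\|\le4\epsilon$.

Set $w_i=\mu LD_i$ for even $i$, $w_i=\min\{L,1/\|D_{\rm odd}\|\}D_i$ for odd $i$, and $w_{N+1}=0$. The $u_i$-component of the KKT residual is
$$w_{i+1}-w_i-b_\eta(\xi_i)+\nu\xi_i.$$
Lemma 6 therefore applies with $\tau=144L$ and $\|e\|\le\epsilon+4\epsilon+\eta\sqrt N\le6\epsilon$. It gives
$$\|w\|\le2400\sqrt L\,\epsilon<1,\qquad\sum_iw_i[b(\xi_i)]_+\le57600\sqrt L\,\epsilon^2.\tag{11}$$
If $\|D_{\rm odd}\|\ge1/L$, the odd part of $w$ would have norm one. Hence $w_i\ge LD_i$ for every $i$. In particular,
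$$\xi_{i-1}-\xi_i\le2400\epsilon/\sqrt L+\eta\le a/8.$$

Suppose some $\xi_j\le a/4$, and take the first such $j$. Let $k<j$ be the last index with $\xi_k\ge3a/4$. For $k<i\le j$ we have $\xi_i\in[a/8,3a/4]$, so $b(\xi_i)\ge a/8$. Also $\sum_{k<i\le j}D_i\ge a/2-N\eta\ge a/4$. The sum in (11) is then at least $La^2/32=5\cdot10^7\sqrt L\,\epsilon^2$, a contradiction. ∎

### C.3 The Oracle Argument

Draw the orthonormal frame uniformly at random, and fix the algorithm's random seed. Let $f^{[k]}$ and $g^{[k]}$ be obtained by deleting all links and potential terms of index greater than $k$. They depend only on $u_1,\dots,u_k$, and $\mathcal C\subset\{g^{[k]}\le0\}\subset\mathcal B$. Call an evaluation or a projection an *access*.

Consider the following simulated run. After $j$ accesses, objective queries are answered using $f^{[2j+1]}$, and the next access is answered using $g^{[2j+2]}$. To each operation we attach a point of $\mathcal B$ and a level:

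- for an objective query, the query point, with level $2j+1$;
- for an evaluation, the query point, with level $2j+2$;
- for a projection, the simulated answer, with level $2j+2$;
- for the output, which we may assume lies in $\mathcal B$, the output itself, with level $2j+1$.

A point of level $k$ is a function of $u_1,\dots,u_k$. Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. The standard spherical cap bound gives $|\xi_i|<\eta/2$, except with probability $2\exp(-(d-N)\eta^2/8)$. For a suitable $d=N+O(\eta^{-2}\log(MN))$, with probability at least $9/10$ this holds for every attached point and every $i$ above its level.

On this event, all deleted terms vanish near the attached points. Indeed, a deleted odd link has $i-1\ge2j+2$, and a deleted even link has $i-1\ge2j+3$. So all simulated values and gradients are correct. Each simulated projection lies in $\mathcal C$ and is nearest in a superset of $\mathcal C$, so it is the true projection. The two runs therefore agree.

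There are fewer than $N/4$ accesses, so the output has $|\xi_i|\le a/8$ for all $i>N/2$. By Lemma 7, its distance to every $\epsilon$-KKT point is at least $\frac a8\sqrt{N/2}\ge1/64$. Averaging over the seed and then fixing a frame proves the theorem. ∎

## Appendix D. Proof of Theorem 4

In each part we fix the algorithm's seed and bound its success probability on a random instance. Oracles return the least-norm subgradient and the lexicographically smallest nearest point.

### D.1 A Hidden Feasible Set: Part (a)

Let $a$ be uniform on the sphere of radius $1/2$ in $\mathbb R^d$. By the cap bound, a fixed point is within $1/8$ of $a$ with probability at most $\exp(-d/4)$. Take $d=\lceil4\log(100M)\rceil$.

Let $\chi(v)=v-4v^2$ on $[0,1/8]$, and $\chi(v)=1/16$ for $v\ge1/8$. Let $\vartheta$ be a smooth radial cutoff about $a$, with values in $[0,1]$, equal to one within distance $1/12$ and to zero beyond distance $1/8$. Draw $b$ uniformly from the four signed coordinate vectors $\pm\mathbf e_1,\pm\mathbf e_2$. Start at the origin, and set
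$$f(x)=\vartheta(x)\langle b,x-a\rangle,\qquad g(x)=\chi(8\|x-a\|^2)-\chi(1/32).$$
Both functions have bounded Lipschitz gradients, with absolute constants. The feasible set is the ball of radius $1/16$ about $a$, and $\|\nabla g\|=3/4$ on its boundary.

A $\frac1{100}$-KKT point lies on this boundary, with outer unit normal within $1/50$ of $-b$. Every solution is thus within $1/80$ of $a-b/16$. The solution sets for the four values of $b$ are disjoint.

Simulate the algorithm by answering every query with the constant values that $f$ and $g$ take far from $a$. These answers are all correct with probability at least $0.99$. The simulated output is independent of $b$, even after a terminal projection. The success probability is at most $1/4+0.01$. ∎

### D.2 A Hidden Ray

Put $n=M+1$ and $q=1/(2000n^2)$. Let $c_0=0$ and $c_j=c_{j-1}+q^{j-1}U_j$, where the $U_j$ are independent and uniform on $[0,1]$. Then $0\le c_k-c_j\le1.1q^j$ for $k\ge j$. On $\mathbb R^2$, define
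$$\gamma_j(s,t)=(2-j/n)|s-c_jt|-4q^jt\quad(0\le j<n),\qquad\gamma_n(s,t)=|s-c_nt|.$$
Let $\Gamma_j=\max_{k\le j}\gamma_k$ and $\Gamma=\Gamma_n$. These functions are convex and $5$-Lipschitz. For $1\le j\le n$, define the cones
$$W_j=\{|s-c_jt|\le8nq^jt\},\qquad W_j'=\{|s-c_jt|\le9nq^jt\}.$$

**Lemma 8.**

1. *The function $\Gamma$ is nonnegative and vanishes exactly on the ray $s=c_nt$, $t\ge0$. For $t\le0$ it equals $2|s|+4|t|$.*
2. *Outside $W_j$, we have $\Gamma=\Gamma_j$.*
3. *Let $z_j\in\mathbb R^2$ depend only on $c_0,\dots,c_{j-1}$ and on independent randomness. With probability at least $0.99$, no $j\in\{1,\dots,n\}$ has $z_j\in W_j'\setminus\{0\}$.*

*Proof.* For $t\le0$ and $j\ge1$, we have $\gamma_j\le2|s|+(2.2+4q)|t|\le\gamma_0$. On the ray, $\gamma_j\le(2.2-4)q^jt\le0$ for $j<n$. Together with $\Gamma\ge\gamma_n$, this proves the first claim, and the second for $t\le0$.

For $t>0$ and $k>j$, we have $\gamma_k\le\gamma_j-|s-c_jt|/n+6.2q^jt$. This is less than $\gamma_j$ outside $W_j$.

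Finally, a nonzero point of $W_j'$ has $t>0$ and $|s/t-c_j|\le9nq^j$. Given the past, $c_j$ is uniform on an interval of length $q^{j-1}$. The total probability is at most $18n^2q<0.01$. ∎

### D.3 Part (b)

Let $g_0=\max\{\Gamma,t-1/4\}$. Its zero set is the segment $\Sigma=\{(c_nt,t):0\le t\le1/4\}$. Since $g_0$ dominates both $|s-c_nt|$ and $\operatorname{dist}(t,[0,1/4])$, we have $\operatorname{dist}(\cdot,\Sigma)\le4g_0$.

Put $\zeta=q^n$. Let $\varphi_\omega$ be a symmetric smooth probability density supported in the disc of radius $\omega<\zeta/20$. Set
$$f(s,t)=-t,\qquad g=\max\{g_0,\zeta/2\}*\varphi_\omega-\zeta,\qquad x_{\rm in}=0.$$
Then $g$ is convex, $C^1$ and $5$-Lipschitz. It equals $-\zeta/2$ within distance $\zeta/20$ of $\Sigma$. Jensen's inequality gives $g\ge g_0-\zeta$, so $\mathcal C$ lies within $4\zeta$ of $\Sigma$, and hence inside $\mathcal B$. By convexity, $\|\nabla g\|\ge(\zeta/2)/(4\zeta)=1/8$ on $\{g=0\}$.

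Points of norm at least $\zeta/20$ outside $W_j'$ are at a positive distance from $W_j$, uniformly in $j$ and in $c_j\in[0,1.1]$. Choose a deterministic $\omega$ smaller than this distance.

Simulate the algorithm by answering query $j$ with $\Gamma_j$ in place of $\Gamma$, and call the output $z_n$. On the event in Lemma 8, every answer is correct. Near the origin both versions of $g$ equal $-\zeta/2$, and at any other query the convolution sees only points outside $W_j$.

By convexity, a $\frac1{100}$-KKT point has objective gap at most $1/50$. Every solution therefore has $t>1/8$ and $|s-c_nt|\le\zeta$, so it lies in $W_n'\setminus\{0\}$. The success probability is at most $0.01$. ∎

### D.4 Part (c)

The variable is $(s,u,x)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and $a,\chi,\vartheta$ are as in D.1. Divide $[-1/4,1/4]$ into four cells of length $1/8$, and give each an independent copy of $\Gamma$. Let $\phi(u)=\sin^2(8\pi u)/100$ on these cells, and $\phi=0$ elsewhere.

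Write $\Gamma^{(u)}$ for the copy belonging to the cell of $u$. Where $\phi(u)=0$, the choice of copy does not matter. Choose one open cell $I$ uniformly and independently, and let $u_*$ be its midpoint. Start at the origin, and set
$$g_0=\max\big\{\Gamma^{(u)}(s,\phi(u)),\ |u|-\tfrac14,\ \|x-a\|\big\},\qquad g=\chi\circ g_0,\qquad f=\vartheta(x)|u-u_*|.$$

*The assumptions hold.* Both $\phi$ and $\phi'$ vanish at cell endpoints. Hence $\Gamma^{(u)}(s,\phi(u))$ is a maximum of functions whose gradients are bounded and Lipschitz, with absolute constants. The same is true of $f$ on the ball of radius two. Since $0\le\chi'\le1$ and $\chi'$ is $8$-Lipschitz, $g$ is Lipschitz and weakly convex with absolute constants too. The feasible set is the curve
$$\mathcal C=\{(c_n^{(u)}\phi(u),u,a):|u|\le1/4\}\subset\mathcal B.$$
We have $d_{\mathcal C}\le3g_0$, so (2) holds with $\sigma=1/3$.

*Solutions lie over $I$.* At a feasible point with $u\ne u_*$, consider the tangent that moves $u$ toward $u_*$ at unit speed. It has norm less than two, inner product $-1$ with $\nabla f$, and nonpositive inner product with every subgradient of $g$. The KKT residual is thus at least $1/2$. Every solution consequently has $u\in I$, and $(s,\phi(u))$ is a nonzero point of the hidden ray of that cell.

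*Simulation.* Before the projection, answer queries with the constant values taken far from $a$. Answer the projection using the compact set $\mathcal C\cap\{u\notin I\}$. Afterwards, answer query $j$ with the copy on $I$ truncated to $\Gamma_j$.

Values and subdifferentials at points with $u\notin I$ do not depend on that copy. This includes the endpoints of $I$, where $\phi=\phi'=0$. Apply Lemma 8 to the points $(s,\phi(u))$ of the queries and output that have $u\in I$, taking $z_j=0$ for the others. There are three exceptional events.

- A query before the projection has $\|x-a\|\le1/8$. This has probability at most $0.01$.
- The true projection of the simulated projection query lies over $I$. That query and $\mathcal C$ are independent of $I$, so this has probability at most $1/4$.
- The event in Lemma 8 fails. This has probability at most $0.01$.

Outside these events, the simulation is the true run and its output is not a solution. The success probability is at most $0.27<1/3$. ∎
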